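# Setting Tolls before the Traffic Is Known: A PTAS for Stochastic Limited Supply Highway

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Limited Supply Highway* problem, the owner of a path with edge capacities puts a price on every edge. Each driver wants one unit of capacity along a subpath and has a budget. The owner admits a feasible set of drivers who can afford their subpaths, and collects their payments. Grandoni and Wiese [ESA'19] gave a PTAS for the case that the drivers are known when the prices are set.

We study the two-stage stochastic problem. The prices are fixed first. Then a scenario, consisting of drivers and capacities, is revealed in full, and the owner decides whom to admit. Our main result is a randomized PTAS for the expected profit under any explicitly listed distribution over scenarios. There is no restriction on the number of scenarios, on correlations, or on the budgets and capacities. We also obtain a randomized PTAS for fixed capacities and independent drivers with explicitly listed distributions, where the number of scenarios is exponential.

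The core of the proof is a sampling lemma. A near-optimal pricing can be cut into pieces that are each evaluated accurately while tracking only logarithmically many random scenarios at a time. The same sample guards against overestimates for exponentially many candidate pieces.

**Keywords and phrases:** approximation schemes, pricing, highway problem, stochastic optimization, uniform convergence

## 1 Introduction

An instance of the *Highway* problem [13] consists of a path with edges $1,\dots,n$ and a set of drivers. Driver $i$ has a subpath $P_i$ and a budget $B_i\in\mathbb N^+$. We choose prices $p_e\ge0$, and $i$ pays $p(P_i)=\sum_{e\in P_i}p_e$ if this is at most $B_i$. Maximizing the total payment is strongly NP-hard [7]. A QPTAS [8] was followed by the PTAS of Grandoni and Rothvoß [11].

In *Limited Supply Highway* (Ls-Highway), edge $e$ can carry at most $u_e$ drivers, and only admitted drivers pay. Grandoni and Wiese [12] gave a PTAS for this problem as well. The edges may be the legs of a railway line, the nights of a hotel, or the time slots of a computing service.

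In these applications the prices are usually published before the requests arrive, and one tariff serves many trains or many weeks. Without capacities this changes little, since all possible drivers can be merged into one weighted instance. With capacities they cannot be merged: a seat that is empty in one scenario is of no use in another.

This paper studies *Stochastic Limited Supply Highway* (St-Highway). We are given a set $\Omega$ of *scenarios*. Scenario $\omega$ has a rational weight $q_\omega>0$, capacities $u_{\omega,e}\in\mathbb N$, and its own set of drivers $D_\omega$. A subset of $D_\omega$ is *feasible* if each edge $e$ is used by at most $u_{\omega,e}$ of its drivers. We seek one price vector $p$ that maximizes
$$\mathrm{pro}(p)=\sum_{\omega\in\Omega}q_\omega\cdot\max\Big\{\sum_{i\in S}p(P_i)\;:\;S\subseteq D_\omega\text{ feasible},\ p(P_i)\le B_i\text{ for all }i\in S\Big\}.$$
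If the weights sum to one, this is the expected profit. Ls-Highway is the case $|\Omega|=1$. As in that problem, demands are unit, admission is decided with all drivers of the scenario in view, and envy-freeness is not required. We know of no earlier polynomial-time constant-factor approximation for St-Highway.

### 1.1 Our Results and Technique

By a randomized PTAS we mean an algorithm that, for each fixed $\epsilon>0$, runs in polynomial time and achieves a $1-\epsilon$ fraction of the optimal profit with probability at least $1/2$.

▶ **Theorem 1.** *There is a randomized PTAS for St-Highway with explicitly listed scenarios.*

The exponent of the running time grows very quickly with $1/\epsilon$, and we do not try to optimize it.

We start from the decomposition in [11], which views the total price as a mass on the path and cuts it recursively into equal parts, here called *cells*. The insight of [12] is that one number per cell suffices to describe the capacity taken by longer drivers. In St-Highway we need one such number for each scenario, so the dynamic program becomes exponential in $|\Omega|$. Standard sample average approximation (see [3]) leaves polynomially many scenarios, which is still too many.

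We first make the capacities constant by splitting scenarios. A dynamic program can then afford to track logarithmically many of them. The danger is overfitting, since a pricing has $n$ degrees of freedom. Three ideas deal with this.

1. **Short records.** Follow a random unit of price down the decomposition. What we need to know about the cells on its way can usually be written in $O_\epsilon(\log n)$ bits, although the cell boundaries may take $\log^2 n$ bits.

2. **Restarts.** We cut the decomposition into *patterns*, in each of which the total weight of the scenarios met so far varies by a constant factor. Each pattern uses its own sampling rate. Conflicts between patterns are cheap to resolve.

3. **Few difficult decisions.** The value of a pattern in one scenario is a nested maximum of logarithmic depth. Generic sampling bounds lose a constant factor per level. We show that at all but constantly many levels, the maximum can be replaced by the map $z\mapsto\max\{z,0\}$ in suitable coordinates, which loses nothing. The remaining levels depend on the pricing and on the scenario, but a multiplicative weights predictor describes them with few bits.

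Importance sampling extends the result to independent drivers (see Section 4).

▶ **Theorem 2.** *Suppose that the capacities are fixed, and that each driver independently draws a subpath and a budget, or stays away, according to an explicitly listed distribution. Then there is a randomized PTAS for maximizing the expected profit.*

### 1.2 Other Related Work

For known demand, Cheung and Swamy [5] gave logarithmic approximations for envy-free highway pricing with limited supply. Elbassioni, Fouz and Swamy [6] gave logarithmic approximations for customers who are not single-minded.

For random demand on a path, Chawla, Miller and Teng [4] design bundle prices that approximate welfare. Hu and Wu [15] give constant-factor policies for online booking control. Gardner, Unnikrishnan and Waller [9] give heuristics for congestion tolls under uncertain demand. These works have different objectives or decisions from ours.

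Our sampling analysis uses the double sample of Vapnik and Chervonenkis [19] and the contraction arguments of Ledoux and Talagrand [17] and Maurer [18]. Removing layers inside an exponential moment is an idea of Golowich, Rakhlin and Shamir [10], developed for neural networks. Predicting many queries with few corrections is familiar from the mechanism of Hardt and Rothblum [14].

### 1.3 Preliminaries

Let $N$ be the input size and $\mathrm{opt}$ the optimal profit. We assume that $1/\epsilon\ge8$ is an integer, and we aim for a factor $1-O(\epsilon)$. We cap the capacities at the number of drivers. The *bottleneck* of a driver is the least capacity on its path. We discard drivers of bottleneck zero and assume that some driver remains. Let $p^*$ be an optimal pricing. We may assume that $p^*_e\le B_{\max}$, the largest budget.

Interval matrices are totally unimodular. Hence the natural LP for a maximum weight feasible set of drivers is integral. In particular, $\mathrm{pro}(p)$ can be computed in polynomial time.

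The next lemma combines grouping by bottleneck [1] with randomized rounding and alteration [2].

▶ **Lemma 3.** *There is a randomized polynomial-time reduction to instances whose capacities are at most an integer $\kappa=O_\epsilon(1)$. The new profit of every pricing $p$ is at most $(1+4\epsilon)\mathrm{pro}(p)$. With probability at least $3/4$, the new optimum is at least $(1-O(\epsilon))\mathrm{opt}$.*

**Proof.** Consider one scenario, with capacities $u_e$. Put a driver of bottleneck $b$ in class $\lfloor\log_{1/\epsilon}b\rfloor$. Delete all classes congruent to one random residue modulo $1/\epsilon$. A *band* is a maximal run of surviving classes. It corresponds to an interval $[l,r)$ of bottlenecks with $r/l\le(1/\epsilon)^{1/\epsilon}$, and the next band starts at $r/\epsilon$.

Fix an integer $t_0\ge2/\epsilon$ with $\sum_{t\ge t_0}e^{-\epsilon^2t/24}\le\epsilon$. Replace each nonempty band by $g=\max\{1,\lfloor l/t_0\rfloor\}$ scenarios, each of the original weight, with capacities
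$$t_e=\lfloor\min\{u_e,2r\}/g\rfloor\le\kappa:=4t_0(1/\epsilon)^{1/\epsilon}.$$
Send each driver of the band independently to a random one of them.

Take a feasible set in each new scenario. On edge $e$, the last band with $l\le u_e$ contributes load at most $u_e$. The earlier bands contribute at most $4\epsilon l\le4\epsilon u_e$, and the later ones nothing. So the union, scaled by $1/(1+4\epsilon)$, is feasible for the original LP. This proves the first claim.

Now take the drivers of one band that are admitted in the optimal solution. Fewer than $2r$ of them use any edge $e$. Indeed, among those that use $e$, the ones with a bottleneck edge on a given side of $e$ all use the nearest such edge. If $g=1$, we can therefore keep them all.

If $g>1$, then $t_e\ge t_0$ on their paths. Preselect each of them with probability $1-\epsilon$, and order them by first edge. Reject $i$ if some $e\in P_i$ is used by at least $t_e$ earlier preselected drivers of the same new scenario. The remaining preselected drivers are feasible.

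The load of the earlier drivers does not increase along $P_i$, so only the first edge of each capacity $t$ needs checking. Its expected load is at most $(1-\epsilon)(t+1)\le(1-\epsilon/2)t$. By Chernoff's bound it causes rejection with probability at most $e^{-\epsilon^2t/24}$.

Thus the expected new profit of $p^*$ is at least $(1-3\epsilon)\mathrm{opt}$. It never exceeds $(1+4\epsilon)\mathrm{opt}$, so Markov's inequality gives the second claim. ◀

From now on all capacities are at most $\kappa$, and $N$, $\mathrm{opt}$ and $p^*$ refer to the new instance. Its bottlenecks are still positive. We add an unused edge at each end, and again number the edges $1,\dots,n$. We use the constants
$$\delta=\epsilon/\kappa,\qquad\Gamma=(1/\delta)^{1/\delta},\qquad\rho=\frac1{1-4\epsilon}\le2,\qquad J=\kappa\Gamma/\epsilon,\qquad\xi=2^{-J}.$$
We write $\operatorname{avg}_j$ for $\frac1\Gamma\sum_{j=1}^\Gamma$.

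## 2 A PTAS for St-Highway

This section proves Theorem 1, except for the Sampling Lemma, which is proved in Section 3.

### 2.1 Hierarchical decomposition

Let $q_{\min}$ be the least weight and $w_{\min}=\epsilon q_{\min}/\sum_\omega q_\omega|D_\omega|$. Since $\mathrm{opt}\ge q_{\min}$, drivers who pay less than $w_{\min}$ contribute at most $\epsilon\,\mathrm{opt}$.

The algorithm tries all $y\in\{1,\dots,1/\delta\}$. Put $s_\ell=nB_{\max}\delta^{-y}\Gamma^{-\ell}$. Let $\ell^*$ be the first index with $s_{\ell^*}\le\delta^2w_{\min}$. It is polynomial in $N$.

A *cell* $C=(a,b,\ell)$ has a *range* of edges $[a,b]$, a *level* $\ell\in\{0,\dots,\ell^*\}$, and *size* $|C|=s_\ell$. Cells of level $\ell^*$ are *leaves*. A *split* of any other cell is a choice of edges $a=e_0\le e_1\le\dots\le e_\Gamma=b$. It creates the children $C_j=(e_{j-1},e_j,\ell+1)$.

A *dissection* of $C$ is a tree obtained by splitting recursively down to the leaves. Different nodes count as different cells, even if their triples agree. The intended meaning is that a cell places total price $|C|$ on its range.

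Fix a balanced binary search tree on the edges, of depth at most $\nu=\lceil\log_2(n+1)\rceil$. The *landmark* $\lambda(C)$ is the edge of least depth in the range of $C$. In the search tree, $\lambda(C_j)$ equals $\lambda(C)$ or is a descendant of it.

Driver $i$ is *available* at a non-leaf cell $C$ if $\{j:\lambda(C_j)\in P_i\}$ is an interval $[f,g]$ with
$$2\le f,\qquad g\le\Gamma-1,\qquad g-f-1\ge1/\delta,\qquad w_i:=(g-f-1)|C|/\Gamma\le B_i.$$
Its *core* consists of the children $f+1,\dots,g-1$. Its *span* consists of the children $f-1,\dots,g+1$. So the core has total size $w_i\ge|C|/\Gamma$, and the span has total size at most $(1+4\delta)w_i$. A scenario is *present* at $C$ if one of its drivers is available there.

▶ **Lemma 4.** *The following hold in every dissection.*

*(a) If $i$ is available at $C$, then $P_i$ contains the range of each core child and avoids the range of each child outside the span. It contains neither end edge of the range of $C$.*

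*(b) A driver is available at no more than one cell, its* home. *If neither of two homes lies in the subtree of the other, the two drivers have disjoint paths.*

*(c) Let $S$ be a feasible set of available drivers of one scenario. Each leaf lies under the cores of at most $\kappa$ of them. If all their homes are in the subtree of $C$, then $w(S)\le\kappa|C|$.*

**Proof.** The path $P_i$ contains $[\lambda(C_f),\lambda(C_g)]$ and lies strictly between $\lambda(C_{f-1})$ and $\lambda(C_{g+1})$. This gives (a).

For (b), the ranges of unrelated cells have disjoint interiors. Moreover, a driver available at $C$ uses the edge $e_f$, whereas one available strictly below $C$ uses none of $e_0,\dots,e_\Gamma$.

For (c), all drivers whose cores lie above a leaf use the edges in its range. ◀

For a dissection $T$, let $\mathrm{val}(T)=\sum_\omega q_\omega\max_S w(S)$, where $S$ ranges over the feasible sets of available drivers of $\omega$. The next lemma adapts the shifting argument of [11].

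▶ **Lemma 5.** *Every dissection $T$ of $(1,n,0)$ yields prices of profit at least $\mathrm{val}(T)/(1+4\delta)$. For some $y$, one such dissection has $\mathrm{val}(T)\ge(1-O(\epsilon))\mathrm{opt}$.*

**Proof.** Let each leaf add $s_{\ell^*}/(1+4\delta)$ to the price of the first edge of its range. By Lemma 4(a), every available driver faces a price between $w_i/(1+4\delta)$ and $w_i\le B_i$. This proves the first claim.

For the second, choose $y$ and $x\in[0,s_0)$ uniformly. Starting at $x$, lay out consecutive half-open intervals of lengths $p^*_e$ for the original edges. Let $\phi$ map each point of $[0,s_0]$ to the edge whose interval contains it. Points before these intervals, and the point $0$, go to edge $1$. Points after them, and the point $s_0$, go to edge $n$. Divide $[0,s_0]$ recursively into $\Gamma$ equal parts, and give the part $[x',x'']$ the range $[\phi(x'),\phi(x'')]$.

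Take an admitted driver who pays $w\ge w_{\min}$. The interval $(\delta^2w,w/\delta)$ contains some $s_\ell$ for at most three values of $y$. For any other $y$, there is an $\ell$ with $s_\ell\ge w/\delta$ and $t:=s_{\ell+1}\le\delta^2w$. Enlarge the driver's interval by $2t$ on each side. With probability at least $1-3\delta$, the result lies inside one part of level $\ell$.

In that cell, the first and last child have their landmarks outside $P_i$. At least $w/t-2$ children have their ranges inside $P_i$, so $g-f-1\ge w/t-4\ge1/\delta$. The core lies inside the driver's interval. Hence $(1-\delta)w\le w_i\le w\le B_i$, and the driver is available. Taking expectations finishes the proof. ◀

### 2.2 Patterns

A *pattern* $\Pi$ is a nonempty connected set of non-leaf cells of a dissection, together with their splits. Its top cell $C_\Pi$ is its *root*, and its level is the level of $C_\Pi$. Its *exits* are the children of its cells that are not in $\Pi$. The *walk* from a cell moves to a uniformly random child until it reaches an exit. Unless we say otherwise, it starts at the root.

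The *label* of $C$ lists the landmarks of $C$ and of its children. The *cost* of the label is
$$\sum_{j=1}^\Gamma\big(1+\operatorname{depth}\lambda(C_j)-\operatorname{depth}\lambda(C)\big).$$
The level and the label determine the available drivers and their cores.

The *record* of a cell or exit $C$ lists the labels of its proper ancestors in $\Pi$, and the child indices that lead from the root to $C$. Its cost is the total cost of these labels. It *touches* the scenarios that are present at these ancestors. We write $\tau(C)$ for their total weight.

Put $d=\lceil\log_\Gamma(n/\xi)\rceil$ and $K=\Gamma(d+\nu)/\xi$. Let $\Theta$ be a power of two in $[q_{\min},\sum_\omega q_\omega/\xi]$. A record arising in a pattern of level $\ell$ is *$(\ell,\Theta)$-admissible* if it costs at most $K$ and touches weight at most $\Theta$. A pattern is admissible if all its records are.

For fixed $\ell$ and $\Theta$, the number of admissible records is at most
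$$H:=3n\cdot6^K=N^{O_\epsilon(1)}.$$
To see this, specify the first landmark. Then spell the route from each landmark to those of the children with the letters *left*, *right* and *stop*. This takes at most $K$ letters. Finally, there are at most $\Gamma^{K/\Gamma}\le2^K$ choices of child indices.

**The value of a pattern.** Fix a pattern and a scenario $\omega$. Let $u(C)$ be the least capacity in the range of $C$. A *state* of $C$ is an integer $h\in[0,u(C)]$. As in [12], it stands for capacity that longer drivers occupy throughout the range.

Consider the sets $S$ of drivers whose homes are cells of $\Pi$ in the subtree of $C$, and whose load on each edge $e$ of the range is at most $u_{\omega,e}-h$. Let $M(C,h)$ be the maximum of $w(S)/|C|$ over these sets. Then $M\le\kappa$. By LP integrality, $M(C,\cdot)$ is concave.

The algorithm uses a relaxation of $M$. A set $X$ of drivers available at $C$ is *legal* for $h$ if it has load at most $u_{\omega,e}-h$ on each edge $e$ that it uses. Let $X_j$ consist of those drivers of $X$ whose core contains $C_j$. Then $h+|X_j|$ is a state of $C_j$. Define $W(C,h)=h$ at exits, and otherwise
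$$W(C,h)=\max_{X\text{ legal for }h}\ \operatorname{avg}_jW(C_j,h+|X_j|).\tag{1}$$
Thus $W(C,h)$ is the largest expected state at the end of the walk from $C$.

Put $V_\omega(\Pi)=W(C_\Pi,0)$ and $V(\Pi)=\sum_\omega q_\omega V_\omega(\Pi)$. The state changes only where $\omega$ is present, so
$$W(C,h)\le h+\kappa\Pr[\text{the walk from }C\text{ meets a cell where }\omega\text{ is present}].\tag{2}$$

▶ **Lemma 6.** *For $\alpha\ge0$, let $U_\alpha(C,h)=h+\rho M(C,h)+\alpha(\kappa-h)$. For $C\in\Pi$ and every $X$ that is legal for $h$,*
$$U_\alpha(C,h)\ge\operatorname{avg}_jU_\alpha(C_j,h+|X_j|).\tag{3}$$
*Moreover, $h+M(C,h)\le W(C,h)\le h+\rho M(C,h)$.*

**Proof.** Call a child *blocked* if it lies in the span, but not in the core, of some driver in $X$. At most $4|X|\le4\delta\sum_j|X_j|$ children are blocked. For every other child, add to $X$ an optimal set for $M(C_j,h+|X_j|)$. By Lemma 4, the union is a valid set for $M(C,h)$. Since $M\le\kappa$ and $\kappa\delta=\epsilon$,
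$$M(C,h)\ge(1-4\epsilon)\operatorname{avg}_j|X_j|+\operatorname{avg}_jM(C_j,h+|X_j|).$$
This implies (3). Induction with $\alpha=0$ gives the upper bound on $W$.

For the lower bound, take an optimal set for $M(C,h)$. Its drivers with home $C$ form a legal set $X$. Its drivers with homes in the subtree of $C_j$ are valid for $M(C_j,h+|X_j|)$. Now use induction. ◀

**Sampling.** Let $k$ be an integer parameter. For each pair $(\ell,\Theta)$, put $\hat q_\omega=\max\{q_\omega,12\Theta/k\}$. Sample each scenario independently with probability $q_\omega/\hat q_\omega$, and define
$$\hat V(\Pi)=\sum_{\omega\text{ sampled}}\hat q_\omega V_\omega(\Pi).$$
A set of scenarios is *thin* if each $(\ell,\Theta)$-admissible record touches at most $k$ of its members.

▶ **Lemma 7 (Sampling Lemma).** *There are constants $k_0,\zeta>0$, depending only on $\epsilon$, such that the following hold for $k\ge k_0\ln H$ and every $(\ell,\Theta)$.*

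*(a) Each fixed admissible $\Pi$ satisfies $\mathbb E|\hat V(\Pi)-V(\Pi)|\le\kappa\xi\Theta$.*

*(b) With probability at least $1-5e^{-\zeta k}$, the sample is thin and all admissible $\Pi$ satisfy*
$$\hat V(\Pi)\le\rho V(\Pi)+50\kappa\xi\Theta.$$

There are polynomially many triples $(y,\ell,\Theta)$. We choose $k=O_\epsilon(\log N)$ so that the event in (b) holds for all of them with probability at least $7/8$. In that case we call the samples *good*.

### 2.3 A Structured Solution

We next show that nearly all the value of a dissection lies in admissible patterns.

▶ **Lemma 8.** *Let $T$ be a dissection, $v=\mathrm{val}(T)$ and $\Phi=4\epsilon v$. Then $T$ contains a family of disjoint patterns $\Pi$, each admissible for its level and some $\Theta_\Pi$, such that:*

*(a) $\sum_\Pi\kappa\xi\Theta_\Pi|C_\Pi|\le\Phi$;*

*(b) $\sum_\Pi|C_\Pi|V(\Pi)\ge v-2\Phi$;*

*(c) $\sum_{C'}\kappa\tau(C')|C'|\le3\Phi$, where $C'$ ranges over the exits whose subtrees contain a pattern of the family.*

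**Proof.** Let $\tau^*(C)$ be the weight of the scenarios present at $C$ or at an ancestor of $C$ in $T$. For each scenario, pick one driver at each topmost cell where the scenario is present. These drivers have disjoint paths, and each is worth at least a $1/\Gamma$ fraction of the size of its home. Therefore
$$\sum_{\text{leaves }C}|C|\,\tau^*(C)\le\Gamma v.$$

Choose $x\in\{0,\dots,J-1\}$ uniformly. Call the numbers $2^{x+iJ}$, $i\in\mathbb Z$, *thresholds*. Let $\theta(C)$ be the largest threshold not exceeding $\tau^*(C)$, or $0$ if $\tau^*(C)=0$. Then $\mathbb E\,\theta(C)\le2\tau^*(C)/J$.

Call $C$ a *start* if $\theta(C)$ exceeds the value at its parent, taken as $0$ for the root. The thresholds of the starts above a leaf sum to at most twice the leaf's threshold. So we can fix $x$ with
$$\sum_{\text{starts }C}\kappa\theta(C)|C|\le4\kappa\Gamma v/J=\Phi.\tag{4}$$

The *phase* of a start $C_0$ consists of the cells in its subtree with the same threshold. Every home lies in a phase. Let $\Pi$ consist of the non-leaf cells $C$ of the phase such that:

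- $C$ is fewer than $d$ levels below $C_0$;
- the labels from $C_0$ to $C$, inclusive, cost at most $K$.

This is a pattern with root $C_0$. It is admissible for $\Theta_\Pi=\theta(C_0)/\xi$, which is the next threshold. So (4) gives (a).

An exit that is a leaf, or whose range is one edge, has no home and no start in its subtree. Call any other exit *early* if it is not a start. There are two kinds of early exits.

- Those that are $d$ levels below $C_0$. There are fewer than $n$, since each has at least two edges in its range. Their total size is at most $n\Gamma^{-d}|C_0|\le\xi|C_0|$.
- Those that violate the cost limit. On a random descent in $T$ from $C_0$, the depths of the landmarks telescope. So the first $d$ labels have expected cost at most $\Gamma(d+\nu)=\xi K$. By Markov's inequality, these exits also have total size at most $\xi|C_0|$.

Hence the sum of $\kappa\Theta_\Pi|C'|$ over the early exits $C'$ of all patterns is at most $2\Phi$.

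Take the sets of drivers that attain $v$. Those with a home in the phase of $C_0$ and in the subtree of an early exit $C'$ contribute at most $\kappa\Theta_\Pi|C'|$, by Lemma 4(c). All other drivers of the phase have homes in $\Pi$. Since $W\ge M$, this proves (b).

The early exits contribute at most $2\Phi$ to (c). An exit $C'$ that is a start has $\tau(C')<\theta(C')$. By (4), these exits contribute at most $\Phi$. ◀

### 2.4 Dynamic program

Set $DP(C)=0$ for leaves. For any other $C=(a,b,\ell)$, let $DP(C)$ be the largest of the following values.

- For every split of $C$, the value $\sum_jDP(C_j)$.
- For every $\Theta$ and every $(\ell,\Theta)$-admissible pattern $\Pi$ with root $C$, the value
$$\frac{|C|}{\rho^2}\big(\hat V(\Pi)-50\kappa\xi\Theta\big)+\sum_{\text{exits }C'}\max\{0,\ DP(C')-\kappa\tau(C')|C'|\}.\tag{5}$$

▶ **Lemma 9.** *If the samples are good, every cell $C$ has a dissection $T$ with $\mathrm{val}(T)\ge DP(C)$. The table, and the prices that these dissections induce, can be computed in polynomial time.*

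**Proof.** We use induction from the leaves. For a split, combine the dissections of the children.

For a pattern, extend $\Pi$ by the dissections of its exits. By Lemmas 7(b) and 6, drivers with homes in $\Pi$ can earn at least the first term of (5). Below an exit $C'$, keep the solutions of those scenarios that its record does not touch. By Lemma 4(b), they have no conflict with the drivers at $\Pi$ or below other exits. By Lemma 4(c), they earn at least $DP(C')-\kappa\tau(C')|C'|$.

To maximize (5) for given $(\ell,\Theta)$, we use a second table. An entry consists of a cell $C'$, an admissible record for it, and a state $h_\omega$ for each sampled scenario that the record touches. All other states are zero. The entry takes the best of the following options.

- If the record is nonempty, make $C'$ an exit. This earns
$$|C'|\sum_\omega\hat q_\omega h_\omega/\rho^2+\max\{0,DP(C')-\kappa\tau(C')|C'|\}.$$
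- If $C'$ is not a leaf, choose a split that keeps the extended records admissible, and a legal set for each sampled scenario present at $C'$. This earns the sum of the $\Gamma$ resulting entries.

For a fixed pattern, the choices in different scenarios are independent of each other. By (1), the entry for $C$ with the empty record therefore gives the maximum of (5), up to its constant term.

By thinness, each record has at most $(\kappa+1)^k$ state vectors. There are at most $n^\Gamma$ splits. A legal set has at most $\kappa\Gamma$ drivers, so the possible vectors $(|X_j|)_j$ of one scenario can be listed in polynomial time. They have at most $(\kappa+1)^{\Gamma k}$ combinations over the sampled scenarios. All these numbers are polynomial in $N$. Finally, we store with each entry the price vector that its leaves induce. ◀

If the algorithm meets an admissible record that touches more than $k$ sampled scenarios, it gives up. So its running time is always polynomial.

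▶ **Lemma 10.** *Fix a dissection $T$ of $(1,n,0)$. With probability at least $7/8$, we have $DP(1,n,0)\ge(1-O(\epsilon))\mathrm{val}(T)$.*

**Proof.** Use (5) on the patterns of Lemma 8, and follow the splits of $T$ elsewhere. By parts (a) and (c) of that lemma,
$$DP(1,n,0)\ge\rho^{-2}\sum_\Pi|C_\Pi|\hat V(\Pi)-53\Phi.$$
By Lemma 7(a), the sum $\sum_\Pi|C_\Pi|\,|\hat V(\Pi)-V(\Pi)|$ has expectation at most $\Phi$. So it is at most $8\Phi$ with probability at least $7/8$. In that case Lemma 8(b) gives $DP(1,n,0)\ge v/\rho^2-63\Phi$. ◀

We output the best prices found over all $y$. Lemmas 3, 5, 9 and 10 prove Theorem 1, with failure probability at most $\frac14+\frac18+\frac18$.

## 3 Proof of the Sampling Lemma

Fix $(\ell,\Theta)$. All patterns in this section are admissible. Define, in this order,
$$\gamma=\frac{\xi}{2\Gamma},\qquad\gamma'=4^{-1/\gamma},\qquad R=\frac{2(\kappa+1)\Gamma}{\xi},\qquad\Lambda=\Big\lceil\frac{6R/\gamma+6R/\gamma'+\kappa\Gamma}{\xi}\Big\rceil,$$
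$$c=2\Gamma(\kappa+1)^2,\qquad A=\tfrac12\big(c^\Lambda\kappa(\kappa+1)\big)^2,\qquad\zeta=\frac{\xi^2}{16A(\Lambda+1)}.$$
Choose $\eta\in(0,\frac12]$ so small that
$$6\eta R\Big(2+\frac{1+\ln(1/\eta)}{\gamma}\Big)\le\xi\zeta.\tag{6}$$
Let $k_0=\max\{1/(\eta R),24/\xi^2\}$. Then $\ln H\le\eta Rk\le\zeta k$ and $k\ge24/\xi^2$.

### 3.1 Filling a spare lane

Let $\omega$ be present at $C\in\Pi$. Call $C$ *critical* for $\omega$ if, with probability more than $\gamma$, the walk from $C$ meets fewer than $R$ further cells where $\omega$ is present. Below a non-critical cell, a spare unit of capacity can be sold almost completely.

▶ **Lemma 11.** *If $\omega$ is present at $C$ and $C$ is not critical, then $U_\xi(C',\cdot)$ is non-increasing for every child $C'$ of $C$.*

**Proof.** Let $h<u(C')$, and let $S$ be optimal for $M(C',h+1)$. Visit the cells of $\Pi$ in the subtree of $C'$ from the top down. Pick one available driver at each cell that meets three conditions: $\omega$ is present, the cell is not the home of a driver of $S$, and it does not lie under the span of a driver already picked.

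The picked set $S'$ is disjoint from $S$. Its paths are pairwise disjoint by Lemma 4. So $S\cup S'$ is valid for $M(C',h)$.

The homes of $S\cup S'$ have total size at most $\Gamma(\kappa+1)|C'|$. Hence the walk from $C'$ meets $R$ or more of them with probability at most $\Gamma(\kappa+1)/R=\xi/2$. It meets fewer than $R$ cells where $\omega$ is present with probability at most $\Gamma\gamma=\xi/2$.

If the walk enters no span of $S'$, then every cell on it where $\omega$ is present is a home of $S\cup S'$. This therefore happens with probability at most $\xi$. So
$$M(C',h)-M(C',h+1)\ge\frac{w(S')}{|C'|}\ge\frac{1-\xi}{1+4\delta}\ge\frac{1-\xi}\rho.$$
This is equivalent to $U_\xi(C',h)\ge U_\xi(C',h+1)$. ◀

### 3.2 Describing the critical cells

Fix a thin set $I$ of scenarios. For each pattern, we give every pair $(C,\omega)\in\Pi\times I$ a type: *idle*, *soft* or *hard*. No critical pair will be soft, and the types along a path will have a short description.

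**The predictor.** We maintain a probability distribution $Q$ on the admissible records. It is uniform at the root. At a cell $C$ we perform one *step* for each $\omega\in I$ that is present, in a fixed order. Then we pass $Q$ to all children.

In the step for $(C,\omega)$, let $E$ be the set of admissible records that begin with the record and label of $C$, and have fewer than $R$ later labels at which $\omega$ is present. Let $\psi=Q(E)$. The step is *flagged* if $C$ is critical for $\omega$ and $\psi\le\gamma'$. We multiply $Q$ pointwise by
$$\tfrac12\big(1+\mathbf 1_E/\psi\big)\quad\text{if the step is flagged},\qquad1+\eta(\psi-\mathbf 1_E)\quad\text{otherwise}.$$
Both updates keep $Q$ a distribution with full support. Also $\psi>0$, since $E$ contains the records of the children of $C$.

A flagged step has *length* $\ln\frac1{\eta\psi}$. Any other step has length $\ln\frac1{1-\eta\psi}$.

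**The types.** We define the types from the top down, together with a state $\beta_\omega(C)$ that is $0$ at the root.

Scenario $\omega$ is *dead* at $C$ if one of the following holds:

- $\Lambda$ proper ancestors of $C$ are hard for $\omega$;
- all steps from the root through $C$ have total length more than $\zeta k$.

It *grows* at $C$ if $h+|X_j|>\beta_\omega(C)$ for some $j$, some $h\le\beta_\omega(C)$, and some $X$ legal for $h$. The pair $(C,\omega)$ is:

- *idle* if $\omega$ is dead or not present;
- otherwise *hard* if its step is flagged, or $\psi>\gamma'$, or $\omega$ grows;
- otherwise *soft*.

At a hard pair, let $\beta_\omega(C_j)$ be the largest value of $h+|X_j|$ over all $h\le\beta_\omega(C)$ and all $X$ legal for $h$. At any other pair, let $\beta_\omega(C_j)=\beta_\omega(C)$.

A *typed record* is a record together with the types at the cells whose labels it lists. It determines the values $\beta_\omega$ at its end.

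▶ **Lemma 12.** *(a) At most $H^2e^{\zeta k}$ typed records occur in all patterns together.*

*(b) In every pattern,*
$$\sum_{\omega\in I}\Pr[\text{the walk meets a cell where }\omega\text{ is present and dead}]\le2\xi k.$$

**Proof.** (a) Along a fixed record, each $\psi$ is determined by the earlier flags. Consider the random process that flags each step with probability $\eta\psi$. It produces a given flag sequence of total length $L$ with probability $e^{-L}$. So at most $e^{\zeta k}$ sequences have length at most $\zeta k$.

A typed record is determined by the record, its longest prefix of cells within the length limit, and the flags on that prefix. This proves (a).

(b) Follow the walk, and consider the $Q$-probability of the record of its exit. This starts at $1/H$ or more and never exceeds $1$. So the logarithms of its multipliers sum to at most $\ln H$.

Consider a flagged step at $C$, given that the walk reaches $C$. The final record lies in $E$ with probability more than $\gamma$. Since $\psi\le\gamma'$, the expected logarithm of the multiplier is at least
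$$\gamma\ln(1/\psi)-\ln2\ge\tfrac\gamma2\ln(1/\psi).$$
In an unflagged step, the logarithm is at least $\eta\psi/2-2\eta\mathbf 1_E$. The final record touches at most $k$ scenarios of $I$, and it lies in $E$ for at most $R$ steps of each. Summing over the steps on the walk,
$$\mathbb E\Big[\frac\gamma2\sum_{\text{flagged}}\ln\frac1\psi+\frac\eta2\sum_{\text{unflagged}}\psi\Big]\le\ln H+2\eta Rk\le3\eta Rk.\tag{7}$$

A flagged step has $\ln(1/\psi)\ge1$, so its length is at most $(1+\ln(1/\eta))\ln(1/\psi)$. An unflagged step has length at most $2\eta\psi$. By (6) and (7), the expected total length is at most $\xi\zeta k$. So the length limit is exceeded with probability at most $\xi$. By thinness, this cause of death contributes at most $\xi k$ to the sum in (b).

By (7), the walk meets in expectation at most $6Rk/\gamma$ flagged steps, and at most $6Rk/\gamma'$ steps with $\psi>\gamma'$. At a hard pair where $\omega$ grows, the next move increases $\beta_\omega$ with probability at least $1/\Gamma$. A walk has at most $\kappa k$ such increases, so it meets at most $\Gamma\kappa k$ of these pairs in expectation.

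The expected number of hard pairs is thus at most $\xi\Lambda k$. By Markov's inequality, the other cause of death also contributes at most $\xi k$. ◀

### 3.3 A simpler recursion

For $\omega\in I$, we define a function $W'(C,\cdot)$ on $\{0,\dots,\beta_\omega(C)\}$ from the bottom up.

- At an exit, $W'(C,h)=h$.
- At an idle pair, $W'(C,h)=\operatorname{avg}_jW'(C_j,h)$.
- At a soft pair, $W'(C,h)=\operatorname{avg}_j\max_{h\le h'\le\beta_\omega(C)}W'(C_j,h')$.
- At a hard pair, $W'(C,\cdot)$ is the least concave majorant of the right side of (1), with $W'$ in place of $W$.

By induction, all these functions are concave and take values in $[0,\kappa]$. Put $V'_\omega(\Pi)=W'(C_\Pi,0)$. We write $z^+=\max\{z,0\}$.

▶ **Lemma 13.** *For every pattern,*
$$\sum_{\omega\in I}(V_\omega-V'_\omega)^+\le2\kappa\xi k\qquad\text{and}\qquad\sum_{\omega\in I}(V'_\omega-\rho V_\omega)^+\le\kappa\xi k.$$

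**Proof.** We claim that
$$W(C,h)\le W'(C,h)+\kappa\Pr[\text{the walk from }C\text{ meets a cell where }\omega\text{ is present and dead}].$$
If $\omega$ is dead at $C$, then it is dead in the whole subtree, so $W'(C,h)=h$ and (2) applies. Otherwise we use induction. At an idle pair only the empty set is legal. At a soft pair $\omega$ does not grow, so every $h+|X_j|$ is among the choices for $h'$. At a hard pair the step is immediate. The claim and Lemma 12(b) give the first inequality.

Next, $W'\le U_\xi$, again by induction. This is clear at exits. At idle pairs, use (3) with $X=\emptyset$. Soft pairs are not critical, so there we use Lemma 11 and then (3) with $X=\emptyset$. At hard pairs, use (3) and the concavity of $U_\xi(C,\cdot)$.

Apply this bound at the topmost cells where $\omega$ is present. Above them, $W'(\cdot,0)$ is a plain average, and $M(\cdot,0)$ is at least the average over the children. Therefore
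$$V'_\omega\le\rho M(C_\Pi,0)+\kappa\xi\Pr[\text{the final record of the walk touches }\omega].$$
Now use $M(C_\Pi,0)\le V_\omega$ and sum over the thin set $I$. ◀

### 3.4 Random signs

All signs below are independent and uniform in $\{-1,1\}$. We need the following forms of the contraction arguments in [17, 18].

▶ **Lemma 14.** *Let $\mathcal F$ be a finite set and $r:\mathcal F\to\mathbb R$. Let $\sigma$ be a sign and $\boldsymbol\sigma$ a vector of signs. All maxima are over $\mathcal F$.*

*(a) For $z:\mathcal F\to\mathbb R$, we have $\mathbb E\,e^{\max(r+\sigma z^+)}\le\mathbb E\,e^{\max(r+\sigma z)}$.*

*(b) Let $z:\mathcal F\to\mathbb R^D$ and $G:\mathcal F\to[-a,a]$ satisfy $|G(F)-G(F')|\le L\|z(F)-z(F')\|_\infty$. Then*
$$\mathbb E\,e^{\max(r+\sigma G)}\le e^{a^2/2}\,\mathbb E\,e^{\max(r+L\langle\boldsymbol\sigma,z\rangle)}.$$

**Proof.** For (b), let $Y_\pm=\max(r\pm G)$. Since $\|x\|_\infty\le\mathbb E|\langle\boldsymbol\sigma,x\rangle|$,
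$$Y_++Y_-\le\mathbb E\max_{F,F'}\Big(r(F)+r(F')+L\,|\langle\boldsymbol\sigma,z(F)-z(F')\rangle|\Big)=2\,\mathbb E\max(r+L\langle\boldsymbol\sigma,z\rangle).$$
The equality uses the symmetry between $F$ and $F'$. Also $|Y_+-Y_-|\le2a$. Now apply $\cosh a\le e^{a^2/2}$ and Jensen's inequality.

For (a), take $G=z^+$ and $L=1$. The same display shows that the sum of the two numbers $\max(r\pm z^+)$ is at most the sum of the two numbers $\max(r\pm z)$. Since $|z^+|\le|z|$, the same holds for the larger number of each pair. The claim follows because the exponential is convex and increasing. ◀

▶ **Lemma 15.** *For a thin set $I$ and signs $(\sigma_\omega)_{\omega\in I}$,*
$$\Pr\Big[\max_\Pi\sum_{\omega\in I}\sigma_\omega V'_\omega(\Pi)>\xi k\Big]\le e^{-\zeta k}.$$

**Proof.** Represent a function $f$ on $\{0,\dots,\beta\}$ by the coordinates
$$\big(f(0)-f(1),\ \dots,\ f(\beta-1)-f(\beta),\ f(\beta)\big).$$
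If $f$ is concave, then passing to $h\mapsto\max_{h'\ge h}f(h')$ replaces each of the first $\beta$ coordinates by its positive part. The last coordinate is unchanged.

For a typed record $\pi$, let $\mathcal F(\pi)$ be the set of pairs $F=(\Pi,C)$ in which the cell or exit $C$ has typed record $\pi$. Let $z_\omega(F)$ be the coordinates of $W'(C,\cdot)$ for $\omega$. Their number depends only on $\pi$ and $\omega$.

Let $a_\omega(\pi)\le\Lambda$ count the hard pairs of $\omega$ in $\pi$. Their sum $a(\pi)$ is at most $\Lambda k$. For $t>0$, define
$$Z(\pi)=\mathbb E\exp\Big(\max_{F\in\mathcal F(\pi)}t\sum_{\omega\in I}c^{a_\omega(\pi)}\langle\boldsymbol\sigma_\omega,z_\omega(F)\rangle\Big).$$
Let $m(\pi)$ count the typed records that extend $\pi$, including $\pi$ itself. We prove, from longer records to shorter ones, that
$$Z(\pi)\le m(\pi)\exp\big(t^2A\,((\Lambda+1)k-a(\pi))\big).\tag{8}$$

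Partition $\mathcal F(\pi)$ into the class where $C$ is an exit, and one class for each choice of label and types at $C$. Then $Z(\pi)$ is at most the sum of the corresponding expectations over the classes.

In the exit class, each $z_\omega$ is a fixed vector. It is zero unless $\pi$ touches $\omega$. So this class contributes at most $e^{t^2Ak}$.

Consider any other class. Let $F_j$ be $F$ with $C$ replaced by its $j$-th child, and let $\pi_j$ be the common typed record of these children. We proceed in three steps.

1. **Hard pairs.** Let $\omega$ be hard at $C$. Write $\boldsymbol\sigma_\omega=\sigma\boldsymbol\sigma'$ with independent $\sigma$ and $\boldsymbol\sigma'$, and condition on all signs except $\sigma$.

   Recursion (1) and the concave majorant are both $1$-Lipschitz in the maximum norm, and the legal sets are the same throughout the class. So $\langle\boldsymbol\sigma',z_\omega(F)\rangle$ is a $2(\kappa+1)^2$-Lipschitz function of $(z_\omega(F_j))_j$. Its absolute value is at most $\kappa(\kappa+1)$.

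   By Lemma 14(b), at the cost of a factor $e^{t^2A}$ we can replace the term of $\omega$ by
   $$t\,c^{a_\omega(\pi)+1}\operatorname{avg}_j\langle\boldsymbol\sigma_{\omega,j},z_\omega(F_j)\rangle,$$
   with fresh signs. We do this for all hard $\omega$ in turn.

2. **Separating the children.** The terms of idle and soft pairs are already averages over $j$. So the whole exponent is an average of $\Gamma$ expressions, of which the $j$-th depends on $F$ only through $F_j$. By convexity, we may move this average outside the maximum and the exponential.

3. **Soft pairs.** In the $j$-th expression, soft scenarios enter through positive parts of the coordinates of $z_\omega(F_j)$. Lemma 14(a) removes these positive parts one at a time, at no cost.

The class therefore contributes at most $\operatorname{avg}_je^{t^2A(a(\pi_j)-a(\pi))}Z(\pi_j)$. Applying the induction hypothesis and summing over the classes proves (8).

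For the empty record, $z_\omega$ is the single number $V'_\omega(\Pi)$. Take $t=\xi/(2A(\Lambda+1))$. By Markov's inequality, (8) and Lemma 12(a), the probability in the statement is at most
$$H^2e^{\zeta k}\exp\Big(-\frac{\xi^2k}{4A(\Lambda+1)}\Big)=H^2e^{-3\zeta k}\le e^{-\zeta k}.\qquad◀$$

**Proof of Lemma 7.** The estimator $\hat V(\Pi)$ is unbiased. By (2) and admissibility, $\sum_\omega q_\omega V_\omega^2\le\kappa^2\Theta$. Hence its variance is at most $12\kappa^2\Theta^2/k\le(\kappa\xi\Theta)^2/2$. This gives (a).

For (b), draw a second, independent sample with estimator $\hat V_2$. An admissible record touches at most $k/6$ scenarios of the two samples in expectation. By Chernoff's bound, their union fails to be thin with probability at most $H2^{-k}\le e^{-\zeta k}$.

Condition on which scenarios lie in both samples, and on the set $I$ of those that lie in exactly one. Suppose that the union is thin. For $\omega\in I$, put $\sigma_\omega=1$ if $\omega$ is in the first sample, and $\sigma_\omega=-1$ otherwise. These signs are independent and uniform, and $\hat q_\omega=12\Theta/k$ on $I$.

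A scenario in both samples contributes at most $0$ to $\hat V-\rho\hat V_2$. So by Lemmas 13 and 15, except with probability $e^{-\zeta k}$, all patterns satisfy
$$\hat V(\Pi)-\rho\hat V_2(\Pi)\le\frac{12\Theta}k\Big(\sum_{\omega\in I}\sigma_\omega V'_\omega(\Pi)+3\kappa\xi k\Big)\le48\kappa\xi\Theta.\tag{9}$$

Now suppose that the first sample has a pattern with $\hat V(\Pi)>\rho V(\Pi)+50\kappa\xi\Theta$, and fix one. By Chebyshev's inequality, $\hat V_2(\Pi)\le V(\Pi)+\kappa\xi\Theta$ with probability at least $1/2$. Then (9) fails, since $\rho\le2$.

The unconditional probability that (9) fails is at most $2e^{-\zeta k}$. So such a pattern exists with probability at most $4e^{-\zeta k}$. Adding the probability that the first sample is not thin proves (b). ◀

## 4 A PTAS for Independent Drivers

We reduce Theorem 2 to Theorem 1. Rare drivers may have very large budgets, so we use importance sampling in the manner of Karp and Luby [16].

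**Proof of Theorem 2.** Treat an outcome with bottleneck zero as staying away. Let $L$ be the total number of remaining outcomes (subpath, budget) over all drivers. Let $B(\omega)$ be the sum of the budgets in scenario $\omega$, and let $\mu=\mathbb E\,B(\omega)$. We may assume that $\mu>0$.

Consider an outcome with probability $x$ and budget $B$. Putting price $B$ on one edge of its path, and zero elsewhere, earns at least $xB$. Hence $\mu\le L\cdot\mathrm{opt}$.

Choose one outcome of one driver with probability $xB/\mu$, and draw all other drivers from their own distributions. This produces $\omega$ with probability $\Pr[\omega]B(\omega)/\mu$. Draw $s$ scenarios independently in this way, and give each the weight $\mu/(sB(\omega))$. For any fixed prices, the profit of the resulting explicit instance is an average of $s$ independent variables in $[0,\mu]$. Their mean is the true expected profit.

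Consider the grid of pricings whose entries are multiples of $\epsilon/(nL)$ in $[0,B_{\max}]$. Take $s=O\big((L/\epsilon)^2\,n\log(nLB_{\max}/\epsilon)\big)$ large enough. By Hoeffding's inequality and a union bound, with probability at least $3/4$ the two profits differ by at most $\epsilon\,\mathrm{opt}$ on the whole grid.

Any pricing can be capped at $B_{\max}$ and rounded down to the grid. Every admitted driver can still afford its path, and pays at most $\epsilon/L$ less. Budgets are at least $1$, so the weighted number of drivers is at most $\mu$ in both instances. The rounding therefore loses at most $\epsilon\,\mathrm{opt}$ in either one.

Run the algorithm of Theorem 1 twice on the explicit instance, take the better result, and round it to the grid. With probability at least $1/2$, its true expected profit is at least $(1-O(\epsilon))\mathrm{opt}$. ◀
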